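# How Often Can Variance-Based Model Selection Switch? Sharp Dwell Times for Visual Pursuit with Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A visual pursuit controller can choose among Gaussian Process models by least posterior uncertainty, with a hysteresis $T$ against chattering. This paper asks how often the choice changes, in the worst case over all training data. We assume squared exponential kernels, uncertainties normalized by their prior value, scalar gains $k_c,k_e$, a velocity prediction error of at most $\Delta$ lengthscales per second, small initial errors, and no error in the attitude that enters the kernel. First, we determine the exact average dwell time for targets of bounded speed. It exhibits the threshold $T^*=(1-e^{-4\eta^2})^{1/2}$, where $\eta=\Delta(1/k_c+1/k_e)$: a resting target can cause endless switching for $T<T^*$, but not for $T>T^*$. We then treat two models and a long straight flight. As $T\to0$ with $2\eta/T\le c<1$, the worst case is $(4/\pi+o(1))\sqrt{\log(1/T)}$ switches per lengthscale, whereas continuity arguments give order $1/T$. Finally, without hysteresis, two models with a common kernel and $M$ data points each can exchange rank $\Theta(M^2)$ times along a line in the six pose coordinates.

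## 1. Introduction

Gaussian Process (GP) models report their own uncertainty, which makes it attractive to let several of them compete inside a feedback loop. Omainska et al. (2022) use this idea to pursue a target that changes its behavior. They train one GP per motion profile, evaluate the variances at the pose estimated by a Visual Motion Observer (Hatanaka et al., 2015), and feed forward the mean of the least uncertain model. A hysteresis $T$ is meant to keep the switching moderate.

Their ultimate boundedness theorem allows arbitrary switching, so it does not say how much switching occurs or how $T$ should be chosen. This matters because a switch generally makes the commanded camera velocity jump. Two effects complicate the question. The selected model moves the estimated pose, which in turn selects the model. Moreover, a posterior variance can oscillate more rapidly as data are added.

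Hespanha and Morse (1999) introduce average dwell time, and Hespanha et al. (2000) bound the number of switches of a hysteresis logic by the variation of its inputs. These bounds do not exploit the structure of a posterior variance. Umlauft and Hirche (2020) exclude Zeno behavior for variance-triggered updates, but of a single model. Lederer et al. (2019) give a modulus of continuity for the posterior standard deviation, and Curi et al. (2020) give a Lipschitz bound that is independent of the data. Such estimates bound the switching rate by a multiple of $1/T$. To our knowledge, nothing sharper is known for this estimator.

Under Assumptions 1–3 below, this paper contributes:

(i) the exact worst-case average dwell time, and the exact hysteresis threshold for self-sustained switching;

(ii) for $T>2\eta$, data-independent bounds that are logarithmic in $1/(T-2\eta)$ for piecewise analytic motion, and a square-root-logarithmic rate for straight flight, with the sharp asymptotic constant for two models;

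(iii) the quadratic worst-case complexity, along a line, of the two-model rule with a common kernel and no hysteresis.

Section 2 states the problem, and Section 3 collects the tools. Section 4 derives the dwell time, and Section 5 treats smooth motion. Section 6 evaluates the bounds, and Section 7 concludes.

### Notation

$\|\cdot\|$ is the Euclidean, Hilbert space or operator norm. A pose $g\in SE(3)$ has position $p$, rotation matrix $R$ and axis-angle vector $\xi\theta$. The hat maps $\mathbb R^6$ to $se(3)$. We write

$$\varphi(r)=\sqrt{1-e^{-r^2}},\qquad r\ge0 .$$

Since $\varphi'(r)^2=e^{-r^2}r^2/(e^{r^2}-1)$ decreases from $1$, the function $\varphi$ is increasing and concave, and $\varphi(r)\le r$.

## 2. Problem Formulation

### 2.1 Pursuit Loop

We use the loop of Omainska et al. (2022) with gain matrices $k_cI_6$ and $k_eI_6$, where $k_c,k_e>0$. Let $g=(p,R)$ be the target pose in the world frame and $\bar g=g_{wc}\bar g_{co}=(\bar p,\bar R)$ its estimate. Let $g_a=g_{wc}g_d=(p_a,R_a)$ be the camera pose composed with the desired relative pose. The observer and the camera obey

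$$\dot{\bar g}=-\bar g\,\hat u_e,\qquad \dot g_a=-g_a\hat u_c . \tag{1}$$

The control and estimation errors are $g_{ce}=g_a^{-1}\bar g$ and $g_{ee}=\bar g^{-1}g$. The translational part of the control law is

$$\begin{aligned}
u_c^p&=-k_cp_{ce}-R_{ce}R_{ee}\,\mu^p_{\bar\psi},\\
u_e^p&=-k_e(p_{ee}-R_{ce}^\top p_{ce})-R_{ee}\,\mu^p_{\bar\psi}.
\end{aligned}\tag{2}$$

Here $\mu^p_{\bar\psi}$ is the translational mean of the active model $\bar\psi\in\{1,\dots,\bar M\}$, $\bar M\ge2$, evaluated at the estimated pose. Its prediction error in the world frame is $d=\dot p-R\mu^p_{\bar\psi}$.

### 2.2 Switching by Least Uncertainty

Fix a position lengthscale, which is our unit of length, and an attitude lengthscale $\ell_\theta\in(0,\infty]$. The true pose has coordinates $x=(p,\xi\theta/\ell_\theta)\in\mathbb R^6$, and $\bar x$ denotes the coordinates of the estimate. The value $\ell_\theta=\infty$ describes kernels that depend on position only.

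Model $\psi$ is a zero-mean GP with the squared exponential kernel

$$\sigma_{f,\psi}^2\exp\!\big(-\tfrac12(x-x')^\top\Lambda_\psi(x-x')\big).$$

It has any finite dataset and any noise variances. Let $\Sigma_\psi(x)$ be the diagonal matrix of its six posterior variances, and let $\alpha_\psi\in\mathbb R^6\setminus\{0\}$ be a weight vector.

**Assumption 1.** We have $0\preceq\Lambda_\psi\preceq I$, and the *score* of model $\psi$ is

$$h_\psi(x)=\frac{\|\alpha_\psi^\top\Sigma_\psi^{1/2}(x)\|}{\sigma_{f,\psi}\|\alpha_\psi\|}.$$

The denominator is the supremum of the numerator over $\mathbb R^6$. Omainska et al. (2022) take the maximum over a bounded workspace instead, which Remark 2 covers.

The estimator starts with a model of least score at $\bar x$. It changes to a model of least score as soon as the active score exceeds the least one by more than $T\in(0,1)$. Hence a switch from $a$ to $b$ at time $t$ satisfies

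$$h_a(\bar x(t))-h_b(\bar x(t))\ge T. \tag{3}$$

**Assumption 2.** The path $x(t)$ is Lipschitz with constant $v\ge0$, and $\|d(t)\|\le\Delta$ for some $\Delta>0$. The attitude coordinates of $x(t)$ and $\bar x(t)$ agree.

The last condition is automatic for position-only kernels. It also holds if the rotational errors start at zero and the angular velocity is predicted exactly. Remark 2 relaxes it.

A *scenario* consists of the models, the target motion and the initial state. The training outputs are restricted only through the bound on $d$. We seek the largest number $N$ of estimator switches on a time interval, over all scenarios.

## 3. Preliminaries: Scores and Position Errors

### 3.1 Geometry of the Scores

Let $Z$ be a standard Gaussian vector in $\mathbb R^6$, and put $\Phi_\psi(x)=\exp(\mathrm iZ^\top\Lambda_\psi^{1/2}x)$. These are unit vectors in the complex space $L^2(Z)$. Their inner products equal the kernel divided by $\sigma_{f,\psi}^2$. The next lemma slightly sharpens the Lipschitz bound of Curi et al. (2020).

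**Lemma 1.** *There is an operator $B_\psi$ with $\|B_\psi\|\le1$ and $h_\psi(x)=\|B_\psi\Phi_\psi(x)\|$. Consequently $0\le h_\psi\le1$ and*

$$|h_\psi(x)-h_\psi(x')|\le\varphi(\|x-x'\|). \tag{4}$$

*Proof.* Let $F$ be the operator whose columns are the features of the training inputs. An output with noise variance $\nu\sigma_{f,\psi}^2$ has normalized posterior variance

$$\big\langle\Phi_\psi(x),\,[I-F(F^*F+\nu I)^{-1}F^*]\,\Phi_\psi(x)\big\rangle .$$

The operator in brackets lies between $0$ and $I$. The function $h_\psi^2$ is a convex combination of six such forms. Take $B_\psi$ to be the square root of the corresponding combination of operators.

Write $\Phi_\psi(x)=c\,\Phi_\psi(x')+u$ with $u\perp\Phi_\psi(x')$. Then $e^{-\|x-x'\|^2/2}\le c\le1$, so $\|u\|\le\varphi(\|x-x'\|)$. Apply $B_\psi$ and the triangle inequality, and then exchange $x$ and $x'$. ∎

In the examples for Theorems 1 and 2, $\Lambda_\psi=I$, all attitudes are the identity, and all motion is along the first position axis. We identify this axis with $\mathbb R$. An *ideal model* has the score of finitely many noise-free inputs and a constant mean $m$ along the axis. For a single input $a$, its score is $\varphi(|u-a|)$. Ideal models are limits of admissible ones.

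**Lemma 2.** *Fix an ideal model, a compact set $Q$ and $\varepsilon>0$. There is a zero-mean GP model with positive noise whose score is within $\varepsilon$ of the ideal score on $Q$. Its mean is $mf$ along the axis, with $1-\varepsilon\le f\le1$ on $Q$, and zero in the other outputs.*

*Proof.* Take $\sigma_f=1$, with kernel $k$. Finite sums of squared exponential kernel sections are dense in $C(Q)$ (Steinwart, 2001). Hence some $f=\sum_jc_jk(\cdot,z_j)$ satisfies $1-\varepsilon\le f\le1$ on $Q$.

Use each $z_j$ once and each ideal input $n^2$ times, all with noise variance $n$. For the posterior variance, the $n^2$ repetitions act as one observation with noise variance $1/n$. As $n\to\infty$, the inverse of this reduced noisy Gram matrix tends to $\operatorname{diag}(K_0^{-1},0)$, where $K_0$ is the Gram matrix of the ideal inputs. So the scores converge uniformly.

Let $K$ be the full Gram matrix, and pad $c$ with zeros. The training outputs $m(K+nI)c$ give the mean $mf$. Set all other training outputs to zero. ∎

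### 3.2 Position Error in the World Frame

Consider the positive definite matrix

$$H=\begin{bmatrix}k_e&-k_e\\-k_e&k_e+k_c\end{bmatrix}.$$

Let $\lambda_1,\lambda_2$ be its eigenvalues and $(a_i,b_i)$ corresponding orthonormal eigenvectors. Note that $a_i\neq0$. Define

$$\eta_i=\frac{\Delta a_i^2}{\lambda_i},\qquad \eta=\eta_1+\eta_2=\Delta\,[H^{-1}]_{11}=\Delta\Big(\frac1{k_c}+\frac1{k_e}\Big).$$

**Lemma 3.** *For any rotational motion, the error $w=p-\bar p$ can be written as*

$$w=\eta_1y_1+\eta_2y_2,\qquad \dot y_i=\lambda_i\,(d/\Delta-y_i). \tag{5}$$

*Proof.* Put $z=\bar p-p_a$, so that $w=\bar Rp_{ee}$ and $z=R_ap_{ce}$. From (1) and (2),

$$\dot{\bar p}=k_e(w-z)+R\mu^p_{\bar\psi},\qquad \dot p_a=k_cz+R\mu^p_{\bar\psi}.$$

Thus $\dot w=-k_e(w-z)+d$ and $\dot z=k_e(w-z)-k_cz$. This is a linear system with matrix $-H$. The variables $y_i=\lambda_i(a_iw+b_iz)/(a_i\Delta)$ diagonalize it and give (5). ∎

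**Assumption 3.** Initially, $\|y_1\|,\|y_2\|\le1$.

Zero initial position errors satisfy this. By (5) the condition persists, and therefore $\|\bar x-x\|=\|w\|\le\eta$ at all times. We also need to know how far $w$ can move on average.

**Lemma 4.** *Under Assumptions 2 and 3, for times $t_1\le\dots\le t_N$ with gaps $P_j=t_{j+1}-t_j$,*

$$\sum_{j<N}\|w(t_{j+1})-w(t_j)\|\le\frac\eta2+2\sum_{j<N}\sum_{i=1}^2\eta_i\tanh\frac{\lambda_iP_j}2 .$$

*Proof.* Fix $i$, and $j$ with $P_j>0$. Write $y=y_i(t_j)$, $y'=y_i(t_{j+1})$ and $\vartheta=\tanh(\lambda_iP_j/2)$. By (5),

$$y'=e^{-\lambda_iP_j}y+(1-e^{-\lambda_iP_j})u\quad\text{with }\|u\|\le1.$$

Equivalently, $u=(y+y')/2+(y'-y)/(2\vartheta)$. Expanding $\|u\|^2\le1$ and dropping $\|y+y'\|^2/4$ gives

$$\frac{\|y'-y\|^2}{4\vartheta}\le\vartheta+\frac{\|y\|^2-\|y'\|^2}2 .$$

Since $r\le\vartheta+r^2/(4\vartheta)$ for every real $r$, we obtain

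$$\|y'-y\|\le2\vartheta+\tfrac12(\|y\|^2-\|y'\|^2).$$

This also holds for $P_j=0$. The last term telescopes over $j$ to at most $1/2$. Multiply by $\eta_i$ and add over $i$. ∎

## 4. Dwell Time Analysis

Define

$$r_T=\varphi^{-1}(T)=\sqrt{-\log(1-T^2)},\qquad C_T=\frac1{1-T^2},$$

and the strictly increasing concave function

$$W(P)=vP+2\sum_{i=1}^2\eta_i\tanh\frac{\lambda_iP}2 .$$

The proof below shows that, on average, a switch requires $\bar x$ to move by $r_T$, while a gap of length $P$ lets it move by at most $W(P)$.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $T^*=\varphi(2\eta)$.*

*(a) Suppose $v>0$ or $T<T^*$, and let $P^*$ be the unique solution of $W(P^*)=r_T$. On every interval of length $t$,*

$$N\le N_0+\frac t{P^*},\qquad N_0=1+\frac{C_T+\eta/2}{P^*W'(P^*)}. \tag{6}$$

*For each $\bar M\ge2$, no bound of this form with a larger $P^*$ holds for all scenarios, whatever the constant $N_0$.*

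*(b) Suppose $T>T^*$. On every interval during which $x$ travels a path of length $L$,*

$$N\le1+\frac{L+C_T}{r_T-2\eta}. \tag{7}$$

*In particular, a resting target causes finitely many switches.*

*(c) Suppose $T<T^*$. There is a scenario with two models and a resting target in which switching never stops.*

*Proof.* **Upper bounds.** Let $t_1\le\dots\le t_N$ be consecutive switching times. Let $m_j$ be the score at $\bar x(t_j)$ of the model selected at $t_j$, and put $\rho_j=\|\bar x(t_{j+1})-\bar x(t_j)\|$. By (3), (4) and concavity,

$$m_{j+1}-m_j\le\varphi(\rho_j)-T\le\varphi'(r_T)(\rho_j-r_T).$$

Moreover, $m_N-m_1\ge-1$ and $\varphi'(r_T)=r_T(1-T^2)/T\ge1/C_T$. Summation yields

$$(N-1)r_T-C_T\le\sum_{j<N}\rho_j. \tag{8}$$

Since $\bar x=x-(w,0)$, the right side is at most $L+2\eta(N-1)$. This proves (7).

By Lemma 4 and the concavity of $W$, the right side of (8) is also at most

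$$\frac\eta2+\sum_{j<N}W(P_j)\le\frac\eta2+(N-1)r_T+W'(P^*)\big(t-(N-1)P^*\big).$$

This proves (6). In particular, switching times cannot accumulate.

**Sharpness in (a).** Fix $P'>P^*$ and put $a'=W(P')/2$. Take two ideal models labeled $\pm$, with single inputs $\mp a'$ and means $\pm(v+\Delta)$. On $[-a',a']$, the difference

$$h_+(u)-h_-(u)=\varphi(a'+u)-\varphi(a'-u)$$

is odd and strictly increasing, with final value $\varphi(2a')>T$. It therefore equals $T$ at a unique $a\in(0,a')$. Choose $P<P'$ with $W(P)=2a$.

Let the target move with velocity $\pm v$ while model $\pm$ is active, so that $d=\mp\Delta$. Start from $p=-vP/2$ and $y_i=\tanh(\lambda_iP/2)$. Then $\bar p=-a$, and model $+$ has the least score. By (5), each $y_i$ decreases to $-\tanh(\lambda_iP/2)$ in time $P$. Thus $\bar p$ increases, with positive derivative, to $a$. The estimator switches at time $P$, when the state is the negative of the initial state. By symmetry, it switches at every multiple of $P$.

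Now replace the ideal models by those of Lemma 2, with $Q=[-a',a']$. For small $\varepsilon$ we still have $|d|\le\Delta$. Before each switch of the ideal run, the score gap increases strictly through $T$. By induction on the switches, the first $n$ switching times therefore tend to $P,2P,\dots,nP$ as $\varepsilon\to0$. Since $n$ is arbitrary and $P<P'$, no uniform bound $N_0+t/P'$ is possible. For $\bar M>2$, add models whose data are so distant that they are never selected.

**Proof of (c).** Let the target rest at $0$, with zero initial errors. Apply Lemma 2, with $Q=[-\eta-1,\eta+1]$, to the ideal models with single inputs $\mp\eta$ and means $\pm\Delta$. Then $|d|\le\Delta$ and $|\bar p|\le\eta$ at all times.

Suppose that model $+$ stays active from some time on. By (5), every limit point of $\bar p$ lies in $[(1-\varepsilon)\eta,\eta]$. On this interval,

$$h_+-h_-\ge\varphi(2\eta)-2\varepsilon\eta-2\varepsilon .$$

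For small $\varepsilon$ this exceeds $T$, which forces another switch. The same argument applies to model $-$. ∎

**Remark 1.** The extremal run is a classical symmetric relay oscillation (Tsypkin, 1984). Theorem 1 shows that no dataset, number of models or spatial maneuver yields a higher long-run rate. For small $\eta$, the threshold is $T^*\approx2\Delta(1/k_c+1/k_e)$. Raising the observer gain alone therefore cannot drive it to zero.

## 5. Switching Rates for Smooth Motion

### 5.1 Bounds for Arbitrary Datasets

The target in the extremal run reverses at every switch. For smoother targets, far better bounds hold. Throughout this subsection,

$$\delta=T-2\eta>0 .$$

For small $\eta$, this is nearly the condition $T>T^*$, because $T^*=2\eta-O(\eta^3)$.

**Lemma 5.** *Let Assumptions 1–3 hold. Suppose $x(t)=X(u(t))$, where $u(t)$ is nondecreasing with values in an interval $I$. Let $q_\psi\ge0$ be continuous functions on $I$ with*

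$$\big|h_\psi(X(u))-\sqrt{q_\psi(u)}\big|<\delta/2 .$$

*If each $q_a-q_b$ vanishes identically or has at most $n_0$ zeros in $I$, then*

$$N\le\bar M-1+\binom{\bar M}2n_0 .$$

*Proof.* At a switch from $a$ to $b$, (3) and (4) give $h_a(x)-h_b(x)\ge\delta$ at the true pose. Hence $q_b<q_a$ there.

Call the number of models with strictly smaller $q$ the *rank* of the active model. The rank lies between $0$ and $\bar M-1$, and each switch lowers it by at least one.

Let $a$ be active between consecutive switches at parameters $u_j\le u_{j+1}$. Its rank rises by at most the number of models $c$ with $q_c\ge q_a$ at $u_j$ and $q_c<q_a$ at $u_{j+1}$. Each such $c$ gives a zero in $[u_j,u_{j+1})$ of the nonzero function $q_a-q_c$. These intervals are disjoint, so the total rise is at most $\binom{\bar M}2n_0$. ∎

**Theorem 2.** *Let Assumptions 1–3 hold, with $\delta>0$.*

*(a) If $x$ moves monotonically along a line segment of length $L>0$, then*

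$$N\le\bar M-1+\bar M(\bar M-1)\frac\Omega\pi\big(\sqrt L+\sqrt\Omega\big)^2,\qquad \Omega=2\sqrt{\log(7/\delta)}. \tag{9}$$

*(b) Let $v>0$ and $T\le\frac12\sin(\pi/\bar M)$. Define $\Omega_0$ by $\Pr\{|Z_1|>\Omega_0\}=T^2/\sin^2(\pi/\bar M)$. For every $L$, there is a scenario in which the target travels a distance $L$ at constant velocity and*

$$N\ge\bar M\,\frac{\Omega_0}\pi\,L-1. \tag{10}$$

*(c) Suppose the time interval splits into $J$ subintervals with the following property. On each one, $x$ extends holomorphically, with $\|\operatorname{Im}x\|\le1$, to the concentric disc whose radius is the length of the subinterval. Then*

$$N\le J\bar M^2\lceil\log_2(6/\delta)\rceil. \tag{11}$$

Part (a) uses the time-bandwidth principle of Landau and Pollak (1962) in an explicit form. Part (b) uses the aliasing argument familiar from kriging on a lattice (Stein, 1999).

*Proof.* **(a)** Write $X(u)=x_0+ue$, with $\|e\|=1$ and $u\in[0,L]$. Then

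$$\Phi_\psi(X(u))=\Phi_\psi(x_0)\,e^{\mathrm i\omega u},$$

where $\omega=Z^\top\Lambda_\psi^{1/2}e$ is centered Gaussian with variance at most one. Put $b=\log(7/\delta)=\Omega^2/4$. Then $\Pr\{|\omega|>\Omega\}\le e^{-2b}$.

We approximate all $e^{\mathrm i\omega u}$ with $|\omega|\le\Omega$ from a single space of trigonometric polynomials. Set

$$\beta^2=\frac L{2\Omega},\qquad A=\beta\sqrt{2b},\qquad D=\frac{\sqrt{2b}}\beta,\qquad S=L+2A.$$

Let $\chi$ be the indicator of $[-A,L+A]$ convolved with the centered Gaussian density of variance $\beta^2$. Then $\sum_{j\in\mathbb Z}\chi(u+jS)=1$, and $1-\chi\le e^{-b}$ on $[0,L]$. Hence the $S$-periodic function

$$E_\omega(u)=\sum_{j\in\mathbb Z}\chi(u+jS)\,e^{\mathrm i\omega(u+jS)}$$

is within $2e^{-b}$ of $e^{\mathrm i\omega u}$ on $[0,L]$.

The Fourier coefficient of $E_\omega$ at a frequency $\nu\in(2\pi/S)\mathbb Z$ has modulus at most

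$$\frac2{S|\nu-\omega|}\,e^{-\beta^2(\nu-\omega)^2/2}.$$

Discard the frequencies with $|\nu|>\Omega+D$, and call the result $\tilde E_\omega$. The moduli of the discarded coefficients sum to at most

$$\frac{4e^{-b}}{SD}\sum_{j\ge0}e^{-2\pi j\beta^2D/S}\le e^{-b}\Big(\frac4{SD}+\frac2{\pi\beta^2D^2}\Big)\le e^{-b}\,\frac{1+1/\pi}b\le e^{-b}.$$

Here we used $SD\ge2AD=4b$, $\beta^2D^2=2b$ and $b\ge\log7$.

Define $\tilde\Phi_\psi(u)=\Phi_\psi(x_0)\mathbf 1_{\{|\omega|\le\Omega\}}\tilde E_\omega(u)$. On $[0,L]$,

$$\|\Phi_\psi(X(u))-\tilde\Phi_\psi(u)\|\le\sqrt{9e^{-2b}+e^{-2b}}=\frac{\sqrt{10}}7\,\delta<\frac\delta2 .$$

By Lemma 1, the functions $q_\psi=\|B_\psi\tilde\Phi_\psi\|^2$ meet the approximation condition of Lemma 5. They are real trigonometric polynomials of period $S>L$ and degree at most $(\Omega+D)S/\pi$. A nonzero difference of two of them thus has at most

$$\frac2\pi(\Omega+D)S=\frac{2\Omega}\pi\big(\sqrt L+\sqrt\Omega\big)^2$$

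zeros in $[0,L]$. Lemma 5 gives (9).

**(b)** The hypothesis on $T$ implies $\Omega_0>1$. Fix $\Omega'\in[1,\Omega_0)$. Consider the points $u_j=j\pi/(\bar M\Omega')$ in $[0,L]$, and make $u_j$ an input of ideal model number $j$ modulo $\bar M$. Give all models the mean $v$.

At $u_j$, the model that owns this point has score zero. Consider any other model that has inputs, and let $c$ be the offset of $u_j$ from one of them. Then $|\sin(\Omega'c)|\ge\sin(\pi/\bar M)$. The squared score is the squared distance from $\Phi(u_j)$ to the span of that model's features. It thus equals $\mathbb E|r(\omega)|^2$, where $\omega$ is standard Gaussian and

$$r(\omega)=e^{\mathrm i\omega c}-f(\omega)$$

for some function $f$ of period $2\Omega'$. For a model without inputs, the score is $1>T$.

Periodicity gives $|r(\omega)-r(\omega\pm2\Omega')|=2|\sin(\Omega'c)|$, and hence

$$|r(\omega)|^2+|r(\omega\pm2\Omega')|^2\ge2\sin^2(\pi/\bar M).$$

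Pair $(\Omega',2\Omega')$ with $(-\Omega',0)$, and $(-2\Omega',-\Omega')$ with $(0,\Omega')$. The Gaussian density is larger on the inner intervals, so

$$\begin{aligned}
\mathbb E|r(\omega)|^2&\ge2\sin^2(\pi/\bar M)\Pr\{\Omega'<|\omega|<2\Omega'\}\\
&\ge\sin^2(\pi/\bar M)\Pr\{|\omega|>\Omega'\}>T^2 .
\end{aligned}$$

The second step uses $\Pr\{|\omega|>2\Omega'\}\le e^{-3\Omega'^2/2}\Pr\{|\omega|>\Omega'\}$ and $\Omega'\ge1$.

Let the target move from $0$ with velocity $v$ and zero initial errors, and replace the models using Lemma 2. As $\varepsilon\to0$, both $d$ and $\bar p-p$ tend uniformly to zero. So for small $\varepsilon$, when the target is at $u_j$, the owner of $u_j$ beats every other model by more than $T$ and must be active. Thus $N\ge\lfloor\bar M\Omega'L/\pi\rfloor$. Taking $\Omega'$ close to $\Omega_0$ gives (10).

**(c)** On each disc, $t\mapsto\Phi_\psi(x(t))$ is holomorphic with values in $L^2(Z)$. Its norm is $\exp(\|\Lambda_\psi^{1/2}\operatorname{Im}x(t)\|^2)\le e$. Let $\tilde\Phi_\psi$ be its Taylor polynomial of degree $n=\lceil\log_2(6/\delta)\rceil$ at the center. By Cauchy's estimate, the error on the subinterval is at most $e\,2^{-n}<\delta/2$.

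For real $t$, the functions $q_\psi=\|B_\psi\tilde\Phi_\psi\|^2$ are polynomials of degree at most $2n$. Lemma 5 allows at most $(\bar M-1)(1+\bar Mn)\le\bar M^2n$ switches per subinterval. ∎

For two models, the bounds for straight flight meet.

**Corollary 2.1.** *Let Assumptions 1–3 hold with $\bar M=2$ and $v>0$. Let $N(L)$ be the largest number of switches over all scenarios as in Theorem 2(a). If $T\to0$ while $2\eta\le cT$ for a fixed $c<1$, then*

$$\limsup_{L\to\infty}\frac{N(L)}L=\Big(\frac4\pi+o(1)\Big)\sqrt{\log(1/T)} .$$

*Proof.* By (9) and (10), the left side lies between $2\Omega_0/\pi$ and $2\Omega/\pi$. Both $\Omega_0$ and $\Omega$ equal $(2+o(1))\sqrt{\log(1/T)}$. ∎

Theorem 2(c) applies when $x$ stays in a compact set and follows finitely many real-analytic vector fields, such as Van der Pol fields. Their solutions extend to complex time discs of a uniform radius. Hence $J\le C(1+t)+N_s$, where $N_s$ counts the switches of the target itself and $C$ depends only on the fields and the compact set.

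**Remark 2.** The upper bounds in Theorems 1 and 2 use the estimator only through (3) and Lemma 1. They therefore extend in three ways.

- If scores are normalized by their maximum over a workspace $\mathcal X$, replace $T$ by $T\min_\psi\max_{\mathcal X}h_\psi$. Indeed, multiplying all renormalized scores by this minimum restores the form $\|B_\psi\Phi_\psi\|$ with $\|B_\psi\|\le1$.
- If the attitude coordinates of $\bar x$ are wrong by at most $\zeta<T/2$, replace $T$ by $T-2\zeta$, using (4). Note that $\zeta$ is not small when the true and estimated attitudes lie on opposite sides of the coordinate jump at $\theta=\pi$.
- The control law already presumes that $g_{ee}$ is reconstructed from the image. If this reconstruction is exact, the scores can be evaluated at $\bar gg_{ee}$ instead of $\bar g$. Then (7), (9) and (11) hold with $\eta=0$, for any gains.

### 5.2 Bound without Hysteresis

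For $T=0$, Theorem 2(b) shows that no bound can be independent of the data. One might expect the rule to behave like selecting the owner of the nearest data point. With $M$ points per model, that rule changes at most $2M-1$ times along a line, because Voronoi cells are convex. The variance rule can change far more often.

**Theorem 3.** *Consider two models with $\Lambda_\psi=I$, $\sigma_{f,\psi}=1$, a common noise variance $\sigma^2\ge0$ in all outputs, and $M$ distinct inputs each in $\mathbb R^6$. Along any line, the difference of their scores changes sign fewer than $M(M+1)$ times. For every even $M$ and every $\sigma^2\ge0$, there are inputs and a line with at least $M^2/4-1$ sign changes.*

The construction places the data near two orthogonal circles, as in Lenz's example for the unit distance problem (Erdős, 1960). The inputs are coordinates of poses once $\ell_\theta$ is small enough.

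*Proof.* Parametrize the line by arclength $u$, and let $u_i$ be the projections of a model's inputs onto it. Its squared score has the form

$$1-e^{-u^2}\sum_{i\le j}c_{ij}e^{(u_i+u_j)u}.$$

The difference of the two squared scores is thus $e^{-u^2}$ times a real exponential sum with at most $M(M+1)$ terms. By Rolle's theorem and induction, such a sum vanishes identically or has fewer than $M(M+1)$ zeros.

For the lower bound, write $M=2n$ and $\mathbb R^6=\mathbb R\times\mathbb R\times\mathbb C\times\mathbb C$. For $0\le i,j<n$, set

$$\begin{aligned}
a_i&=\big(i,\ (-1)^i(n-i),\ \rho_ie^{2\pi\mathrm i\,i/n},\ 0\big),\\
b_j^\pm&=\big(nj,\ \pm(-1)^{nj}\,3n(j+1),\ 0,\ \rho_j'e^{2\pi\mathrm i\,j/n}\big).
\end{aligned}$$

For large $\Gamma$, choose $\rho_i,\rho_j'>0$ so that

$$\|a_i\|^2=\Gamma+i^2-3ni,\qquad \|b_j^\pm\|^2=\Gamma+n^2j^2+3n^2(j+1).$$

Model $\pm$ has the inputs $a_i$ and $b_j^\pm$. Along the line $x=(u,0,0,0)$, both models have the same kernel vector $\mathbf k(u)$. Let $G_\pm$ be their Gram matrices with $\sigma^2I$ added. Then

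$$h_+^2-h_-^2=\mathbf k^\top G_+^{-1}(G_+-G_-)G_-^{-1}\mathbf k .$$

The matrices $G_+$ and $G_-$ differ only in the entries that link some $a_i$ to some $b_j^\pm$. With $m=i+nj$, the difference of these entries is

$$(-1)^m\,2\sinh\!\big(3n(n-i)(j+1)\big)\exp\!\big(nij-\tfrac12\|a_i\|^2-\tfrac12\|b_j^\pm\|^2\big).$$

Multiplying by $k(x,a_i)\,k(x,b_j^\pm)$ and inserting the norms gives

$$e^{-2\Gamma-u^2}(-1)^mc_m\,e^{mu-m^2},\qquad c_m=1-e^{-6n(n-i)(j+1)}\in(0.99,1).$$

Both $e^{\Gamma/2}\mathbf k$ and $e^\Gamma(G_+-G_-)$ are independent of $\Gamma$. All distances between the inputs of one model diverge as $\Gamma\to\infty$, so $G_\pm\to(1+\sigma^2)I$. Consequently,

$$e^{2\Gamma}(h_+^2-h_-^2)\longrightarrow\frac{2e^{-u^2}}{(1+\sigma^2)^2}\sum_{m=0}^{n^2-1}(-1)^mc_m\,e^{mu-m^2}.$$

At $u=2l$, with $0\le l<n^2$, the sum equals $e^{l^2}\sum_m(-1)^mc_me^{-(m-l)^2}$. Its sign is $(-1)^l$, because $2\sum_{r\ge1}e^{-r^2}<0.78<c_l$. For large $\Gamma$, the difference $h_+-h_-$ therefore alternates in sign at $n^2$ points. ∎

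## 6. Numerical Example

### 6.1 Setup

We take the design values $k_c=10$, $k_e=17$, $T=0.05$ and $\bar M=2$ of Omainska et al. (2022). They give

$$\lambda_1\approx4.28,\quad \lambda_2\approx39.72,\quad \eta_1\approx0.1498\,\Delta,\quad \eta_2\approx0.0090\,\Delta,\quad r_T\approx0.05003 .$$

The numbers below are evaluations of the worst-case formulas under Assumptions 1–3. They are not simulation results.

### 6.2 Results

The threshold $T=T^*$ is reached at $\Delta\approx0.158$ lengthscales per second. For $\Delta=1$ and a resting target, $P^*\approx0.056$ s. The worst case is then about 18 switches per second, although the target does not move.

For $\Delta=0.1$, self-sustained switching is impossible. The bound (7) for arbitrary paths allows about 55 switches per lengthscale traveled. On a long straight flight, Theorem 2 places the worst case between $1.92$ and $3.11$.

Now lower the hysteresis to $T=10^{-4}$, and raise the gains so that $2\eta=T/2$. The bound (7) grows to about $20\,000$ switches per lengthscale. The worst case on a long straight flight lies between $3.6$ and $4.4$.

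## 7. Conclusion

Under Assumptions 1–3, model selection by least GP uncertainty has an explicit worst-case average dwell time that is independent of the number of models. An exact threshold separates the hysteresis values that permit self-sustained switching from those that do not. For $T>2\eta$, piecewise analytic motion causes only logarithmically many switches per piece, whatever the training data.

Two points remain open. For more than two models, the straight-flight bounds differ asymptotically by the factor $\bar M-1$. With attitude errors, only the upper bounds of Remark 2 are established.
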